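\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{col}{Corollary}[section]

\title{On the Existence of Fair Hamiltonian Paths on Acyclic Unique Sink Orientations of Hypercubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed path on an acyclic unique sink orientation (AUSO) of the $d$-cube
models a run of the simplex method. We define the delay of a Hamiltonian path
to be the largest number of pivots for which an improving variable waits to
enter the basis. The Klee-Minty path has delay $2^{d-1}$. Several history based
pivot rules would force a delay below $2d$, and some of them are known to admit
no Hamiltonian paths. We ask whether visiting every vertex requires that some
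variable be neglected for a long time, and show that it does not. In every
dimension there is an AUSO with a Hamiltonian path of delay $O(d)$, and on this
path every variable enters the basis $\Omega(2^d/d)$ times. We also prove that
every Hamiltonian path on an AUSO has delay at least $2d-O(\sqrt d)$. Our
orientations are not claimed to be realizable as linear programs, nor our paths
to follow any of the classical rules.
\end{abstract}

\section{Introduction}

Klee and Minty \cite{KM} showed in 1972 that the simplex method can be made to
visit every vertex of a deformed hypercube. Their path treats the variables
very unequally. One direction is used on every second pivot, while another is
improving from the start and is passed over until half of the cube has been
visited. History based pivot rules aim to prevent such behaviour. Zadeh's least
entered rule \cite{Zadeh} favours the variables that have entered the basis
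least often. The least-recently considered and least-recently basic rules
\cite{Cunningham} and the least-recently entered rule \cite{FT} favour those
that have gone longest without a turn.

Such fairness does not make a rule efficient. Friedmann \cite{Friedmann} gave a
superpolynomial lower bound for Zadeh's rule, which Disser, Friedmann and Hopp
\cite{DFH} improved to an exponential one. Avis and Friedmann \cite{AF} gave an
exponential lower bound for the least-recently considered rule. The rules have
also been studied on \emph{acyclic unique sink orientations} (AUSOs) of the
$d$-cube \cite{SW}. These are the acyclic orientations in which every face has
exactly one sink and one source. In this model Thomas \cite{Thomas} obtained
paths of length $\Omega(2^{d/4})$ for the least-recently considered and
least-recently basic rules, and of length $\Omega(2^{d/6})$ for Zadeh's rule.

Aoshima, Avis, Deering, Matsumoto and Moriyama \cite{AADMM} asked whether a
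history based rule can visit all $2^d$ vertices of an AUSO. They proved that the
least-recently basic rule and the least iterations in the basis rule cannot do
so for $d\ge3$, and that the least-recently entered rule cannot for $d\ge5$.
For Zadeh's rule they found Hamiltonian paths by computer up to dimension~9,
but no general construction. They also proved that on such a path every variable
enters the basis at least $2^{d-2}/d-3/2$ times.

Each of their non-existence proofs follows one rule through its first $O(d)$
pivots. This leaves a more basic question, which does not seem to have been
considered.

\begin{quote}
Is fairness itself in conflict with Hamiltonicity? If the pivots may be chosen
freely, how long must some improving variable be kept waiting on a path that
visits every vertex of an AUSO?
\end{quote}

We call the longest such wait the \emph{delay} of the path. A path that finishes
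one facet before entering the opposite one, as the Klee-Minty path does, has the
largest possible delay, $2^{d-1}$. We show that the smallest possible delay is
$\Theta(d)$. In every dimension there is an AUSO with a Hamiltonian path of delay
$O(d)$ (Theorem~\ref{thm:main}), and no AUSO has one of delay less than
$2d-O(\sqrt d)$ (Theorem~\ref{thm:lower}). The three least-recently rules
guarantee a delay of at most $2d-1$, so up to a constant factor their degree of
fairness is compatible with visiting every vertex. On our paths every variable
enters $\Omega(2^d/d)$ times. Hence the necessary condition of \cite{AADMM} for
Zadeh's rule can also be met in every dimension, up to a constant factor. The
constants are large, and we do not decide whether Zadeh's rule itself has
Hamiltonian paths in all dimensions.

Hamiltonian paths that use the directions evenly are well known as balanced Gray
codes \cite{BS}. The difficulty here is that the order of the path must also
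induce a unique sink orientation. Orders of this kind are the shellings of the
cross-polytope, or the isometric orderings of Chalopin, Chepoi, Moran and
Warmuth \cite{CCMW}. We assemble ours from faces that can be oriented
independently, an idea that goes back to the product and reorientation lemmas of
Schurr and Szab\'o \cite{SS}. Short excursions between copies of a smaller cube
were used by Thomas \cite{Thomas} to satisfy history based rules. In our setting
the vertices that the excursions leave behind must all be visited later, again
with small delay. Our basic step, in which one copy of a set gives a few
vertices to another, resembles the recursive construction of symmetric chains
\cite{BTK}.

Section~\ref{section:delay} defines the delay and relates it to the history based
rules. Section~\ref{section:construction} contains the construction, and
Section~\ref{section:none} the lower bound. We close with some open problems.

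\section{The delay of a Hamiltonian path}
\label{section:delay}

We identify the vertices of the $d$-cube with the subsets of a set of $d$
\emph{directions}, and write $v\oplus j$ for the neighbour of $v$ in direction
$j$. A pivot uses the \emph{signed direction} $+j$ if it adds $j$ to the current
vertex, and $-j$ if it removes $j$. As in \cite{AADMM}, the $2d$ signed
directions stand for the $2d$ variables that may enter the basis.

Let $v_1,\dots,v_{2^d}$ be a directed Hamiltonian path on an AUSO. By acyclicity
every edge of the cube points to its later endpoint. So the source of a face is
its earliest vertex and the sink is its latest. Direction $j$ is \emph{incoming}
at $v$ if $v\oplus j$ precedes $v$, and is \emph{outgoing}, or improving,
otherwise.

\begin{dfn}
The \emph{delay} of the path is the largest number of consecutive vertices at
which one and the same direction is outgoing.
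\end{dfn}

Table~\ref{table:example} shows two Hamiltonian paths on 3-dimensional AUSOs.

\begin{table}[!ht]
\centering
\caption{The Klee-Minty path (left) has delay 4. The path on the right has delay 3.}
\label{table:example}
\medskip
\begin{tabular}{|c|c||c|c|}
\hline
Vertex & Outgoing directions & Vertex & Outgoing directions\\
(binary) & (pivot in bold) & (binary) & (pivot in bold)\\ \hline
000 & $\mathbf1,2,3$ & 000 & $\mathbf1,2,3$\\
001 & $\mathbf2,3$   & 001 & $\mathbf2,3$\\
011 & $\mathbf1,3$   & 011 & $1,\mathbf3$\\
010 & $\mathbf3$     & 111 & $1,\mathbf2$\\
110 & $\mathbf1,2$   & 101 & $\mathbf1$\\
111 & $\mathbf2$     & 100 & $\mathbf2$\\
101 & $\mathbf1$     & 110 & $\mathbf3$\\
100 &                & 010 & \\ \hline
\end{tabular}
\end{table}

On an arbitrary path a variable may stop being improving without entering the
basis. On a Hamiltonian path this cannot happen.

\begin{lem}
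\label{lem:persist}
If $j$ is outgoing at $v_t$ and $v_{t+1}\ne v_t\oplus j$, then $j$ is outgoing at
$v_{t+1}$.
\end{lem}
\begin{proof}
Otherwise the vertices $v_{t+1}\oplus j,\ v_t,\ v_{t+1},\ v_t\oplus j$ occur in
this order. They form a 2-face, and the first two are both sources of it.
\end{proof}

Thus the delay is at most $W$ if and only if every improving variable enters the
basis within $W$ pivots. The next two lemmas connect the delay with the history
based rules.

\begin{lem}
\label{lem:rules}
A Hamiltonian path that follows the least-recently basic rule has delay at most
$d$. One that follows the least-recently entered or the least-recently
considered rule has delay at most $2d-1$.
\end{lem}
\begin{proof}
Suppose that direction $j$ is waiting. Under the first rule, once another
direction has been used, both of its signs rank behind the waiting variable.
Under the other two rules, once a signed direction has been used, it ranks
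behind the waiting variable. So $j$ is used after at most $d-1$, respectively
$2d-2$, other pivots.
\end{proof}

\begin{lem}
\label{lem:count}
A Hamiltonian path of delay $W$ uses every signed direction at least
$\lfloor 2^{d-2}/W\rfloor$ times.
\end{lem}
\begin{proof}
Direction $j$ is outgoing at exactly $2^{d-1}$ vertices. By
Lemma~\ref{lem:persist} each maximal run of such vertices ends with a use of $j$.
So $j$ is used at least $2^{d-1}/W$ times, and its signs alternate.
\end{proof}

\section{Constructing Hamiltonian paths with linear delay}
\label{section:construction}

We will cut the cube into pieces of size $O(d)$ and traverse them one after the
other, in such a way that every direction is incoming somewhere in every piece.
The pieces are found recursively. Suppose that a set $K$ has been built and that
$z$ is a direction not yet considered. If we simply took two copies of $K$, then
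$z$ would be outgoing throughout the first. So the first copy borrows a few
vertices from the second. This can be done only at special vertices, called
sites, and it uses a site up. We obtain more sites by joining copies of $K$ three
at a time. The lowest copy gains nothing from this, so it must borrow in a way
that can be repeated indefinitely at a single site.

\subsection{Preliminaries}

Let $Q(A)$ be the cube of all subsets of a set $A$ of directions, and let $Q_n$
denote a cube on $n$ directions. Small sets are written as words, so that $12$ is
the vertex $\{1,2\}$. If $K$ and $K'$ lie in cubes with disjoint directions, we
put $K\times K'=\{u\cup v:u\in K,\ v\in K'\}$ and $K+v=K\times\{v\}$. The terms
minimal, lower, upper, down-set and up-set refer to inclusion. Two sets of
vertices are \emph{adjacent} if an edge of the cube joins them.

A set $K$ is \emph{convex} if $u\subseteq v\subseteq u'$ and $u,u'\in K$ imply
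$v\in K$. An ordered partition of a set of vertices is \emph{monotone} if every
edge between two different parts has its lower endpoint in the earlier part. In a
monotone partition of a convex set, the union of the first $i$ parts is a
down-set for each $i$, and every part is convex.

\begin{dfn}
A \emph{sweep} of a set is a monotone partition of it into faces of the cube,
called \emph{cells}, such that consecutive cells are adjacent. It goes from $u$
to $v$ if $u$ is in the first cell and $v$ is in the last.

A \emph{block} in $Q(A)$ is a convex set $K$ whose vertices have union $A$,
together with a nonempty set $T\subseteq K$ of \emph{ports} and, for each port, a
chosen sweep of $K$ from that port to some port.
\end{dfn}

Let $K\subseteq Q(A)$ be convex, and let $Q_n$ be the cube on $n\ge1$ further
directions, which we call \emph{spare}. We think of $K\times Q_n$ as a part of the
cube that is entered when everything below it has been visited. Accordingly,
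given a Hamiltonian path of $K\times Q_n$, we call $j$ \emph{incoming} at $v$ if
\begin{itemize}
\item $v\oplus j$ precedes $v$ on the path, or
\item $j\in v\cap A$ and $v\oplus j\notin K\times Q_n$.
\end{itemize}
For $A=\emptyset$ this agrees with Section~\ref{section:delay}.

\begin{dfn}
A Hamiltonian path of $K\times Q_n$ is \emph{admissible} if the following holds
for each of its vertices $v$. Whenever $u\in Q(A)\times Q_n$ precedes $v$ on the
path, or has no subset belonging to $K$, then $u$ and $v$ differ in a direction
that is incoming at $v$.

A \emph{stage} is a subpath on which every direction is incoming at least once.
For a block $K$ with ports $T$, the pair $(K,n)$ is \emph{$L$-solvable} if every
vertex of $T\times Q_n$ is the start of an admissible path that ends in
$T\times Q_n$ and can be cut into stages of at most $L$ vertices.
\end{dfn}

The word stage is borrowed from the study of stalling in the network simplex
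method \cite{Cunningham}. Note that solvability does not depend on the chosen
sweeps.

\begin{lem}
\label{lem:split}
Let $K$ be convex and let $K_1\times Q_{n_1},\dots,K_r\times Q_{n_r}$ be a
monotone partition of $K\times Q_n$. Here the directions of $Q_{n_i}$ are among
those of $Q_n$, and $K_i$ is regarded as a subset of the cube on all the other
directions.
\begin{enumerate}
\item[(a)] A path that runs through the parts in order, and is admissible on
each, is admissible. A direction that is incoming at $v$ for a part is incoming
at $v$ for the whole path.
\item[(b)] Suppose that $K$ and the $K_i$ are blocks whose ports $T$ and $T_i$
\emph{match} in the following sense: $\{t\}\times Q_n$ meets $T_1\times Q_{n_1}$
for every $t\in T$; every vertex of $T_i\times Q_{n_i}$ has a neighbour in
$T_{i+1}\times Q_{n_{i+1}}$ for $i<r$; and
$T_r\times Q_{n_r}\subseteq T\times Q_n$. If every $(K_i,n_i)$ is $L$-solvable,
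then so is $(K,n)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $v$ be in part $i$. A lower neighbour of $v$ outside this part lies in an
earlier part or outside $K\times Q_n$, and in the latter case its direction is in
$A$. This proves the second statement. Now suppose that $u$ lies in an earlier
part, or has no subset in $K$. In both cases $u$ has no subset in $K_i$, since the
earlier parts form a down-set and every vertex of $K_i$ contains a vertex of $K$.
So admissibility on part $i$ supplies the required direction. It also does so
when $u$ precedes $v$ within part $i$.

(b) Let $t\in T$. Concatenating paths for the parts gives, by (a), a path of the
required kind that starts at $t\cup y$ for some $y\in Q_n$. Reflecting the cube in
a spare direction preserves admissibility and stages, so every $y$ can be
obtained.
\end{proof}

The case $r=1$ allows us to move spare directions into a block. If $K\times Q_m$
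is a block with the same ports as $K$, and $(K\times Q_m,n-m)$ is $L$-solvable,
then so is $(K,n)$.

\begin{lem}
\label{lem:base}
For every block $K$ and every $n\ge1$, the pair $(K,n)$ is $2^n|K|$-solvable.
\end{lem}
\begin{proof}
First let $I$ be a face. We claim that any two vertices $s,t$ of $I\times Q_n$ at
odd distance are the ends of an admissible path. If $u$ has no subset in $I$,
then $u$ lacks a direction of the lowest vertex of $I$, and that direction is
incoming everywhere. So we only have to consider vertices $u$ on the path. For
these we use the usual induction on the dimension of a cube (see \cite{Havel}).
Dimension 1 is clear. Otherwise choose a direction $j$ in which $s$ and $t$
differ, and a neighbour $s'$ of $s$ in another direction. Go from $s$ to $s'$
through one facet, and from $s'\oplus j$ to $t$ through the opposite facet. Both
distances are odd, and $j$ is incoming throughout the second facet. This proves
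the claim.

Now take the chosen sweep $I_1,\dots,I_r$ from the given port. Pick
$u_i\in I_i$ adjacent to $I_{i+1}$ for $i<r$, and let $u_r\in I_r$ be a port. Having
entered $I_i\times Q_n$, traverse it by the claim to a vertex of
$\{u_i\}\times Q_n$. Since $n\ge1$, one of these is at odd distance from the entry.
The resulting path is admissible by Lemma~\ref{lem:split}(a).

This path is a single stage. A direction that it uses is incoming just after its
use. Any other direction is in $A$ and is constant on $K$. As the vertices of $K$
have union $A$, it belongs to all of them, and so it is incoming everywhere.
\end{proof}

\subsection{Borrowing vertices}

\begin{dfn}
A set $S$ of minimal vertices is a set of \emph{sites} for a sweep if
\begin{itemize}
\item the cell of each $a\in S$ is neither first nor last, and contains an upper
neighbour of $a$ that is adjacent to the preceding cell, and
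\item no two vertices of $S$ lie in consecutive cells.
\end{itemize}
It is a set of sites of a block if this holds for all of the chosen sweeps.
\end{dfn}

A site is the lowest vertex of its cell, so a cell contains at most one site.

A \emph{fence} is an induced path of the cube whose vertices are alternately
lower and upper, that is, lie on two consecutive levels. Its \emph{standard sweep}
from one end to the other pairs each upper vertex with its successor, and leaves
an unpaired end vertex as a cell by itself. With its ends as ports, a fence is a
block in the cube on the directions that its vertices contain. The same is true
of a single vertex. An \emph{$\ell$-fence} is a fence
\[
b_1,\ a_1,\ b_2,\ a_2,\ \dots,\ b_\ell,\ a_\ell
\]
whose lower vertices are the $a_i$. If $\ell\ge3$ then $\{a_2\}$ is a set of sites.

\begin{lem}
\label{lem:product}
If $K$ and $K'$ are blocks with ports $T$ and $T'$, then $K\times K'$ is a block
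with ports $T\times T'$. If $S$ consists of minimal vertices of $K$ and $S'$ is a
set of sites of $K'$, then its sweeps can be chosen so that $S\times S'$ is a set
of sites.
\end{lem}
\begin{proof}
Given ports $t$ and $t'$, let $I_1,\dots,I_r$ be the sweep of $K$ from $t$. Take
$r$ chosen sweeps of $K'$, the first starting at $t'$ and each later one starting
at the port where its predecessor ends. For $i=1,\dots,r$ list the cells
$I_i\times J$, where $J$ runs through the $i$-th of these sweeps. This is a sweep
of $K\times K'$ from $t\cup t'$ to a port. The conditions on sites hold within each
of the $r$ lists, and hence in their concatenation.
\end{proof}

For distinct directions $z_0,\dots,z_k$ define the \emph{cone}
\[
C(z_0,\dots,z_k)=\{\emptyset,\ z_0,\ z_0z_1,\ z_1,\ z_1z_2,\ \dots,\ z_{k-1}z_k,\ z_k\}.
\]
It is a down-set of size $2k+2$, and removing $\emptyset$ leaves a fence.

Let $B$ be a block with a set $S$ of sites, and let $p,q,w$ be three further
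directions. For each $a\in S$ choose a cone $C=C(z_0,\dots,z_k)$ with $k=k_a\ge0$
and $z_0=p$. The directions $z_1,\dots,z_k$ must differ from $q$, $w$ and the
directions of $B$, but different sites may share them. Let $P_a$ be one of
\[
C,\qquad C\setminus\{\emptyset\},\qquad C\setminus\{\emptyset,z_k\}.
\]
The site is \emph{live} in the first case and \emph{dead} in the other two. A live
site with $k_a=0$ is \emph{unused}. The corresponding \emph{decoration} $B^*$ is
obtained from $B\times Q(p,q,w)$ by replacing
\[
\{a\}\times\{\emptyset,p\}\times Q(w)\quad\mbox{with}\quad\{a\}\times P_a\times Q(w)
\qquad\mbox{for each }a\in S.
\]
Nothing changes at an unused site, and
\begin{equation}
\label{eq:size}
|B^*|=8|B|+2\sum_{a\in S}(|P_a|-2).
\end{equation}

\begin{lem}
\label{lem:decorate}
Every decoration $B^*$ is a block with the same ports as $B$. It has a set of
sites that consists of the unused sites of $B$ and of $\lfloor k_a/2\rfloor$
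further vertices for each dead site $a$.
\end{lem}
\begin{proof}
If all sites are live then, since sites are minimal, $B^*$ is a down-set in the
product of $B$ with a cube. Making some sites dead removes a down-set from it. So
$B^*$ is convex.

Take a chosen sweep of $B$. Replace each cell $I$ that has no site, or has an
unused site, by $I\times Q(p,q,w)$. Any other cell $I$ has a site $a$, and contains
an upper neighbour $b$ of $a$ that is adjacent to the preceding cell. We replace
$I$ by a group of cells. The first cells of the group cover those vertices over
$a$ and $b$ that do not contain $q$, as follows.
\begin{itemize}
\item If $a$ is live, take $\{a,b\}$, then $\{a\}$ times the standard sweep of
$C\setminus\{\emptyset\}$ from $z_k$ to $p$, and then $\{b\cup p\}$. Multiply all of
these cells by $Q(w)$.
\item If $a$ is dead and $P_a\ne\emptyset$, then $P_a$ is a fence with $p$ as a
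lower end vertex. Take $\{b\}\times Q(w)$. Next take $\{a\}$ times the standard
sweep of $P_a$ from $p$, with its first cell $\{a\cup p\}$ enlarged to
$\{a\cup p,\ b\cup p\}$. Then take $\{a\cup w\}$ times the standard sweep of $P_a$
back to $p$, and finally $\{b\cup pw\}$.
\item If $P_a=\emptyset$, take $\{b\}\times Q(p,w)$.
\end{itemize}
Each of these lists is a sweep that starts at $b$ and ends inside the face
$J_0=\{a,b\}\times Q(p,w)$. Let $j_1,\dots,j_m$ be the remaining directions along
which $I$ extends, followed by $q$, and put $J_i=J_{i-1}\cup(J_{i-1}+j_i)$. Complete
the group with the cells
\[
J_0+j_1,\quad J_1+j_2,\quad\dots,\quad J_{m-1}+j_m .
\]
These faces lie in $B^*$, and each is adjacent to the cell before it. An edge
between $J_{i-1}+j_i$ and an earlier cell of the group has direction $j_i$, so the
group is monotone.

A vertex over $a$ that contains one of $z_1,\dots,z_k$ has all of its neighbours
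in $B^*$ over $a$, because distinct minimal vertices are not adjacent. So the edges
between cells arising from different cells of $B$ come from edges of $B$, and the
whole partition is monotone. The two cells next to $I$ contain no site, so they
are multiplied by all of $Q(p,q,w)$ and are adjacent to the ends of the group.
The first and last cells of the sweep contain no site either. Hence we have a
sweep of $B^*$ between the same ports.

The unused sites remain sites, since their cells and the neighbouring cells are
just multiplied by $Q(p,q,w)$. If $a$ is dead, then the vertices $a\cup z_i$ with
$i$ odd and $i<k_a$ are minimal in $B^*$. The cell of $a\cup z_i$ contains
$a\cup z_{i-1}z_i$, which is adjacent to the preceding cell. These cells are
interior to their group and no two of them are consecutive.
\end{proof}

With enough sites, the spare directions can be dealt with one at a time.

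\begin{lem}
\label{lem:finish}
If a block $B$ has a set of at least $n$ sites, then $(B,n)$ is $24|B|$-solvable.
\end{lem}
\begin{proof}
For $n\le3$ use Lemma~\ref{lem:base}. Otherwise let $p,q,w$ be three of the spare
directions, so that $B\times Q(p,q,w)$ is the decoration with all sites unused. We
show by induction on $m$, for all blocks $B$, that $(B^*,m)$ is $24|B|$-solvable
whenever $|P_a|\le4$ for every site and at least $m$ sites are unused. By
(\ref{eq:size}) we have $|B^*|\le12|B|$, so Lemma~\ref{lem:base} settles $m=1$.

For $m>1$ choose an unused site $a$ and a spare direction $z$. The set
$Y=\{a\}\times Q(p,w)$ is a down-set of $B^*$, so
\[
K_1=B^*\cup(Y+z),\qquad K_2=(B^*\setminus Y)+z
\]
is a monotone partition of $B^*\times Q(z)$. Here $K_1$ is the decoration of $B$ in
which $P_a$ has become $C(p,z)$, and $K_2$ is the decoration of $B+z$ in which $P_a$
has become empty. Each contains $z$ and every direction of $B^*$ in some vertex.
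Their ports are $T$ and $T+z$, where $T$ is the set of ports of $B$. These match, so
Lemma~\ref{lem:split} completes the induction.
\end{proof}

\subsection{Tripling the number of sites}

We wish to join three copies of a block end to end. The connecting vertices must
be taken from other copies, so the ends of the block have to tolerate both
additions and deletions.

\begin{dfn}
A \emph{strand} is a block $\Sigma$ with two ports $t_1,t_2$ and four disjoint
faces $D_1,U_1,D_2,U_2\subseteq\Sigma$. Each $D_i$ is a down-set containing $t_i$,
each $U_i$ is an up-set, and $|D_1|+|D_2|=|U_1|+|U_2|$. We refer to
$(t_i,D_i,U_i)$ as \emph{end} $i$. We require one sweep for each of the 32 ways of
making the following choices. One end is the start and the other is the finish.
Each end is \emph{low} or \emph{high}, and each end is \emph{cut} or not.
\begin{itemize}
\item If end $i$ is low, then the first cell is $D_i$ (at the start) or the last
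cell contains $t_i$ (at the finish). If it is also cut, $U_i$ is deleted from the
set to be swept.
\item If end $i$ is high, then the first cell meets $U_i$ (at the start) or the
last cell is $U_i$ (at the finish). If it is also cut, $D_i$ is deleted from the
set to be swept.
\end{itemize}
The chosen sweeps of the block are those with both ends low and not cut. A
\emph{mark} is a minimal vertex outside the four faces. A set of sites of a strand
is a set of marks that is a set of sites for all 32 sweeps.
\end{dfn}

\begin{lem}
\label{lem:strand}
If $F$ is an $\ell$-fence with $\ell\ge3$, then $F\times Q(x,y)$ is a strand with
ports $b_1$ and $a_\ell$. The vertex $a_2$ is a mark, and the vertices $a_i$ with
$i$ odd and $3\le i\le\ell-3$ form a set of sites.
\end{lem}
\begin{proof}
Assign direction $x$ to end 1 and direction $y$ to end 2. When working at one end,
write $[fg]_0$, $[fg]_1$ and $[fg]_*$ for the faces over $\{f,g\}\subseteq F$ on which
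the direction of that end is absent, present and unrestricted, respectively. The
direction of the other end is always unrestricted. We use the same notation for a
single vertex of $F$. Put
\[
D_1=[a_1b_1]_0,\qquad U_1=[b_1]_1,\qquad D_2=[a_\ell]_0,\qquad U_2=[a_\ell b_\ell]_1 .
\]
Each sweep consists of an opening, a middle and a closing. From end 1 to end 2 the
middle cells are $\{a_i,b_i\}\times Q(x,y)$ for $i=2,\dots,\ell-1$. From end 2 to
end 1 they are $\{a_i,b_{i+1}\}\times Q(x,y)$ for $i=\ell-2,\dots,2$, and there are
none if $\ell=3$. The openings and closings are listed in Table~\ref{table:ends}.

\begin{table}[!ht]
\centering
\caption{Openings and closings of the sweeps of $F\times Q(x,y)$}
\label{table:ends}
\medskip
\begin{tabular}{|l||l|l|}
\hline
End & Opening at end 1 & Closing at end 2\\ \hline
low       & $[a_1b_1]_0,\ [a_1b_1]_1$ & $[a_\ell b_\ell]_*$\\
low, cut  & $[a_1b_1]_0,\ [a_1]_1$    & $[a_\ell b_\ell]_0$\\
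high      & $[a_1b_1]_*$              & $[a_\ell b_\ell]_0,\ [a_\ell b_\ell]_1$\\
high, cut & $[a_1b_1]_1$              & $[b_\ell]_0,\ [a_\ell b_\ell]_1$\\ \hline\hline
End & Opening at end 2 & Closing at end 1\\ \hline
low       & $[a_\ell]_0,\ [a_\ell]_1,\ [a_{\ell-1}b_\ell]_*$     & $[a_1b_2]_*,\ [b_1]_*$\\
low, cut  & $[a_\ell]_0,\ [a_{\ell-1}b_\ell]_0,\ [a_{\ell-1}]_1$ & $[a_1b_2]_*,\ [b_1]_0$\\
high      & $[a_\ell]_*,\ [a_{\ell-1}b_\ell]_*$ & $[a_1b_2]_*,\ [b_1]_0,\ [b_1]_1$\\
high, cut & $[a_\ell]_1,\ [a_{\ell-1}b_\ell]_*$ & $[b_2]_0,\ [a_1b_2]_1,\ [b_1]_1$\\ \hline
\end{tabular}
\end{table}

Each entry is a sweep with the required first or last cell. It covers the
undeleted vertices over one or two end cells of a standard sweep of $F$. Hence the
whole partition is monotone. The last cell of an opening contains the innermost
fence vertex of that opening, and restricts at most the direction of its own end.
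The same holds for the first cell of a closing. As $x\ne y$, consecutive cells are
adjacent even if the middle is empty. Finally, for $3\le i\le\ell-3$ the cell of
$a_i$ and the preceding cell are always middle cells, which gives the statement
on sites.
\end{proof}

\begin{lem}
\label{lem:triple}
Let $\Sigma$ be a strand and let $1,2,3$ denote three further directions. There is
a monotone partition
\[
\Sigma,\quad\Sigma^-,\quad\Sigma^+,\quad\Sigma+123
\]
of $\Sigma\times Q(1,2,3)$ in which $\Sigma^-$ and $\Sigma^+$ are strands of size
$3|\Sigma|$. The ports of $\Sigma^-$ are $t_1\cup1$ and $t_2\cup3$, and those of
$\Sigma^+$ are $t_1\cup12$ and $t_2\cup13$. If $S$ is a set of marks of $\Sigma$, then
$S\times\{1,2,3\}$ and $S\times\{12,23,13\}$ are sets of marks of $\Sigma^-$ and
$\Sigma^+$ respectively. The same holds for sets of sites.
\end{lem}
\begin{proof}
Let $\Sigma^-$ and $\Sigma^+$ be the unions of the following rows.
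\[
\begin{array}{lccccc}
\Sigma^-: & \Sigma+1, & D_2+12, & (\Sigma\setminus U_2)+2, & D_1+23, & (\Sigma\setminus U_1)+3;\\[3pt]
\Sigma^+: & (\Sigma\setminus D_2)+12, & U_2+2, & (\Sigma\setminus D_1)+23, & U_1+3, & \Sigma+13.
\end{array}
\]
In each row we call the first, third and fifth sets \emph{copies}, and the other
two \emph{connectors}. Together the rows partition
$\Sigma\times\{1,2,3,12,23,13\}$, and both have size $3|\Sigma|$. Each row contains
every direction in some vertex. Since the $D_i$ are down-sets, the $U_i$ are
up-sets, and the four faces are disjoint, $\Sigma^-$ is a down-set of this product.
This gives the monotone partition, and with it the convexity of $\Sigma^\pm$.

Within a row, the only edges between different sets join a connector to the
parallel faces in the two copies beside it. Let end 1 of the new strand be end 1
of the first copy, and let end 2 be end 2 of the last copy. The faces of these ends
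are not adjacent to any connector, so they remain down-sets and up-sets. For the
same reason marks remain minimal.

To obtain a required sweep, we sweep the three copies in the order of the row or
in the reverse order, making the prescribed choices at the two outer ends. The
four inner ends are cut exactly where the row shows a deleted face.

In $\Sigma^-$ we make the inner ends low. When we pass from one copy to the next at
end $i$, the last cell of the old copy contains its $t_i$, and the first cell of the
new copy is its $D_i$. Add the connector to this first cell. The result is a face,
and it is adjacent to the preceding cell because $t_i\in D_i$. The connector lies
above the old copy, which has already been swept, so the partition is monotone.

In $\Sigma^+$ we make the inner ends high. The last cell of the old copy is its
$U_i$, and we add the connector to it. The result is a face adjacent to the next
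cell, which meets the $U_i$ of the new copy. The connector lies below the new copy,
which comes later, so again the partition is monotone.

Only first and last cells of the copies were enlarged, so sites remain sites.
\end{proof}

\subsection{The construction and its validity}

From now on $d$ is fixed, and every pair $(K,n)$ has $d$ directions in total,
counting the spare ones.

A \emph{frame} is a product $B=\Sigma\times M$ of a strand and a block, together
with a set $S=S_\Sigma\times S_M$. Here $S_\Sigma$ is a set of marks of $\Sigma$,
$S_M$ is a set of minimal vertices of $M$, and at least one of the two is a set of
sites. By Lemma~\ref{lem:product}, $S$ is then a set of sites of $B$. The next lemma
shows that a frame needs only two sites, provided that its sites have positive
density.

\begin{lem}
\label{lem:frame}
Let $B$ be a frame with $|S|\ge2$, $|B|\le\gamma|S|$ and $|B|\le\gamma d$. Then
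$(B,n)$ is $10^4\gamma d$-solvable.
\end{lem}
\begin{proof}
For $n\le3$ use Lemma~\ref{lem:base}. Otherwise let $p,q,w$ be three of the spare
directions. We consider all decorations $B^*$ of frames $B$ that have a
distinguished site $a^*$ and satisfy the following conditions.
\begin{enumerate}
\item[(i)] The site $a^*$ is live, and every other site is dead or unused.
\item[(ii)] The number $u$ of unused sites other than $a^*$ satisfies
$|B|\le2\gamma(2u-1)$. In particular $u\ge1$.
\item[(iii)] $|B^*|\le352\gamma d$.
\end{enumerate}
These hold for the given frame with all sites unused and any choice of $a^*$,
because $|S|\le2(2|S|-3)$. We prove by induction on $m$ that $(B^*,m)$ is
$10^4\gamma d$-solvable for every such decoration.

Let $\sigma$ be the number of sites of $B^*$ given by Lemma~\ref{lem:decorate}. If
$m\le3$ we are done by (iii) and Lemma~\ref{lem:base}. If $\sigma\ge m$ we are done by
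(iii) and Lemma~\ref{lem:finish}, applied to the block $B^*$. So let $m\ge4$ and
$\sigma<m\le d$. A dead site has $|P_a|-2\le4\lfloor k_a/2\rfloor+1$, and
$|P_{a^*}|-2\le2d$. By (\ref{eq:size}), (ii) and $\gamma\ge1$,
\begin{equation}
\label{eq:small}
|B^*|\le10|B|+8(\sigma-u)+4d\le40\gamma\sigma+4d\le44\gamma d .
\end{equation}

Call three of the spare directions $1,2,3$. Lemma~\ref{lem:triple} gives a monotone
partition of $B^*\times Q(1,2,3)$ into the four parts lying over $\Sigma$, $\Sigma^-$,
$\Sigma^+$ and $\Sigma+123$. Write $P_{a^*}=C=C(z_0,\dots,z_k)$, and move the vertices
\[
\{a^*\}\times\{z_k1,\ 1,\ 12,\ 2,\ 23,\ 3\}\times Q(w)
\]
from the second and third parts to the first. The first part remains a down-set,
since $a^*$ is minimal and $C(z_0,\dots,z_k,1,2,3)$ is a down-set. So the partition
remains monotone. Its parts are the following decorations of frames. In each of
them, a copy of a site $a\ne a^*$ carries the same set $P_a$ as before.
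\begin{itemize}
\item The first is a decoration of $B$, in which the cone at $a^*$ has grown to
$C(z_0,\dots,z_k,1,2,3)$.
\item The second is a decoration of $\Sigma^-\times M$ with sites $S\times\{1,2,3\}$.
The site $a^*\cup1$ carries $C\setminus\{\emptyset,z_k\}$, while $a^*\cup2$ and
$a^*\cup3$ carry $C\setminus\{\emptyset\}$. All three are dead. We distinguish one of
the $3u$ unused sites, which leaves $3u-1$ others.
\item The third is a decoration of $\Sigma^+\times M$ with sites
$S\times\{12,23,13\}$. The sites $a^*\cup12$ and $a^*\cup23$ carry
$C\setminus\{\emptyset\}$ and are dead. The site $a^*\cup13$ still carries $C$, and we
distinguish it. There are $3u$ other unused sites.
\item The fourth is $B^*+123$, a decoration of $\Sigma\times(M+123)$.
\end{itemize}
Each part contains $1,2,3$ and every direction of $B^*$ in some vertex, and each
satisfies (i). Condition (ii) is unchanged in the first and fourth parts. In the
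other two $|B|$ is tripled, and $2(3u-1)-1=3(2u-1)$. Condition (iii) follows from
(\ref{eq:small}), as each part has at most $8|B^*|$ vertices. The ports match along
the paths
\[
t_1,\ t_1\cup1,\ t_1\cup12,\ t_1\cup123\qquad\mbox{and}\qquad
t_2,\ t_2\cup3,\ t_2\cup13,\ t_2\cup123,
\]
with the port of $M$ held fixed. The induction hypothesis and
Lemma~\ref{lem:split} finish the proof.
\end{proof}

It remains to cut the cube into frames and small pieces.

\begin{thm}
\label{thm:main}
There is an absolute constant $c$ such that for every $d\ge1$ some AUSO of the
$d$-cube has a Hamiltonian path of delay at most $cd$.
\end{thm}
\begin{proof}
Put $\gamma=8000$ and $L=10^4\gamma d$. Call an $\ell$-fence \emph{short} if
$3\le\ell\le7$. Let $M$ be the product of a single vertex and at most two short
fences, so that $|M|\le196$. We show by induction on $n$ that $(M,n)$ is
$L$-solvable. For $n\le5$ this follows from Lemma~\ref{lem:base}.

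Otherwise put $m=n-1\ge5$ and call $m$ of the spare directions $1,\dots,m$. Define
\[
C_j=C(1,\dots,j),\qquad F_j=\bigl(C_j\setminus\{\emptyset,\{j\}\}\bigr)+\{j+1\},
\]
\[
G=\{234,\ 24,\ 124,\ 14,\ 134,\ 13\}.
\]
Then $F_j$ is a $(j-1)$-fence on the directions $1,\dots,j+1$, and $G$ is a
$3$-fence on the directions $1,\dots,4$. The set $C_j\times Q(j+1)$ has the monotone
partition $C_{j+1},F_j$, and $Q(1,2,3,4)$ has the monotone partition
$C_4,G,\{123,1234\}$. Hence
\[
C_m\times Q_1,\quad F_{m-1}\times Q_1,\quad F_{m-2}\times Q_2,\quad\dots,\quad
F_4\times Q_{n-5},\quad G\times Q_{n-4},\quad\{123\}\times Q_{n-3}
\]
is a monotone partition of $Q_n$.

The cone $C_m$ is a block with ports $\{1\}$ and $\{m\}$. Its sweeps are the standard
sweeps of $C_m\setminus\{\emptyset\}$ with $\emptyset$ added to the first cell. The
ports of $F_j$ are $\{1,j+1\}$ and $\{j-1,j,j+1\}$. Both ports of $C_m$ are adjacent to
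the port $\{1,m\}$ of $F_{m-1}$. For $j\ge4$, adding $j$ to the first port of $F_j$, or
$j-2$ to the second, gives a port of the next fence together with the direction
$j+1$, which is spare there. The one exception is the port $15$ of $F_4$, to which
we add $3$ instead. Finally the ports $13$ and $234$ of $G$ are adjacent to $123$ and
$1234$. So after multiplying by $M$ the ports match, and by Lemma~\ref{lem:split} it
suffices to treat each part.

The first part is covered by Lemma~\ref{lem:base}, and the last by induction. Any
other part gives a pair $(M\times F,n')$, where $F$ is an $\ell$-fence with
$3\le\ell\le d$ and $n'<n$. If $n'\le2$ use Lemma~\ref{lem:base}. If $F$ is short and
$M$ has fewer than two fences as factors, use induction. Otherwise take two spare
directions $x,y$ and form $B=\Sigma\times M$, with the strand $\Sigma=F\times Q(x,y)$ of
Lemma~\ref{lem:strand}. It has the same ports as $M\times F$, and
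$|B|\le1568\ell\le\gamma d$. We make $B$ a frame as follows.
\begin{itemize}
\item If $\ell\ge8$, let $S_\Sigma$ be the set of sites from Lemma~\ref{lem:strand},
and let $S_M$ consist of one minimal vertex. Then
$|S|=\lfloor(\ell-4)/2\rfloor\ge\max(2,\ell/5)$.
\item If $F$ is short, then $M$ has two fences as factors. Let $S_\Sigma=\{a_2\}$. By
Lemma~\ref{lem:product}, the lower vertices of one factor of $M$ and a site of the
other give a set $S_M$ of at least three sites of $M$.
\end{itemize}
In both cases $|S|\ge2$ and $|B|\le\gamma|S|$, so Lemma~\ref{lem:frame} applies. This
completes the induction.

Now take $M=\{\emptyset\}$ and $n=d$. We obtain an admissible Hamiltonian path of the
$d$-cube that can be cut into stages of at most $L$ vertices. Orient every edge
towards its later endpoint. This orientation is acyclic. If $u$ is the earliest
vertex of a face and $v$ is another vertex of it, then $u$ and $v$ differ in a
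direction that is incoming at $v$, so $v$ is not a source of the face. Thus every
face has a unique source. Reversing all edges preserves the unique sink property
\cite{SW}, so every face also has a unique sink, and we have an AUSO. A run of
vertices at which one direction is outgoing contains no complete stage. Hence the
delay is less than $2L$.
\end{proof}

Together with Lemma~\ref{lem:count} this gives the following.

\begin{col}
In every dimension $d$ there is an AUSO with a Hamiltonian path that uses each of
the $2d$ signed directions at least $\lfloor2^{d-2}/(cd)\rfloor$ times.
\end{col}

The order of magnitude is best possible, since there are only $2^d-1$ pivots.

\section{Non-existence of Hamiltonian paths with small delay}
\label{section:none}

All $d$ directions are outgoing at the source, so the delay is at least $d$. In this
section we show that it is at least about twice as large. The reason is that at the
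beginning of the path few pairs of directions can interleave, so that a direction
waits while most of the others are used twice.

Say that two directions \emph{cross} within $v_1,\dots,v_t$ if these vertices show all
four patterns of presence and absence of the two directions. The next lemma also
follows from the fact that the initial segments of the path are ample sets
\cite{CCMW}. We give a direct proof.

\begin{lem}
\label{lem:cross}
On a Hamiltonian path of an AUSO, at most $\log_2t$ directions are incoming at $v_t$,
and at most $t$ pairs of directions cross within $v_1,\dots,v_t$.
\end{lem}
\begin{proof}
The vertex $v_t$ is the sink of the face spanned by its incoming directions. So this
face has at most $t$ vertices, which proves the first statement.

Suppose that $i$ and $j$ cross, and let $v$ be the vertex at which the last of the four
patterns first appears. No direction other than $i$ and $j$ is incoming at $v$. If $i$
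were not incoming, $v$ would be the source of the facet obtained by fixing $j$,
although that facet contains an earlier vertex. The same holds with $i$ and $j$
exchanged. So the incoming directions at $v$ are exactly $i$ and $j$, and different
pairs give different vertices.
\end{proof}

\begin{thm}
\label{thm:lower}
Every Hamiltonian path on an AUSO of the $d$-cube has delay at least
$2d-8\sqrt d-4\log_2(4d)$.
\end{thm}
\begin{proof}
Let $W$ be the delay and put $\lambda=\log_2(4d)$. We may assume that $W<2d$ and that the
stated bound is positive, so in particular $4d\le2^d$. All crossings below are within
$v_1,\dots,v_{4d}$. By Lemma~\ref{lem:cross}, at most $2\sqrt d$ directions cross more than
$4\sqrt d$ others. Let $R$ be the set of the remaining directions that are outgoing at
$v_{W+1}$. Then $|R|\ge d-2\sqrt d-\lambda>0$.

Each $i\in R$ is incoming at one of $v_1,\dots,v_W$. Let $r_i\le W$ be the last index at
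which this happens, and choose $j\in R$ for which $r=r_j$ is smallest. Direction $j$ is
outgoing on a maximal run $v_{r+1},\dots,v_e$ with $W+1\le e\le r+W$. By
Lemma~\ref{lem:persist} we have $v_{e+1}=v_e\oplus j$. The vertices $v_r$, $v_r\oplus j$,
$v_e$ and $v_e\oplus j$ are therefore all among the first $4d$. Also $v_r$ and $v_e$ agree in
direction $j$. So every direction in which they differ crosses $j$, and there are at
most $4\sqrt d$ such directions.

At least $|R|-\lambda$ directions $i\in R$ are outgoing at $v_r$. Each of them has $r_i>r$,
so by Lemma~\ref{lem:persist} it is used between $v_r$ and $v_e$. It is used there at least
twice, unless $v_r$ and $v_e$ differ in it. Therefore
\[
W\ge e-r\ge2(|R|-\lambda)-4\sqrt d\ge2d-8\sqrt d-4\lambda .\qedhere
\]
\end{proof}

It follows that for fixed $\varepsilon>0$, a pivot rule that guarantees delay at most
$(2-\varepsilon)d$ has no Hamiltonian paths in high dimensions, however it otherwise
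chooses its pivots. By Lemma~\ref{lem:rules} this includes the least-recently basic
rule, for which \cite{AADMM} gives the exact range $d\ge3$.

\section{Discussion}

We have determined the least delay of a Hamiltonian path on an AUSO up to a constant
factor. We made no attempt to optimize the constant in Theorem~\ref{thm:main}, and the
proof as written gives about $10^8$. The lower bound is asymptotic to $2d$, which is
also the guarantee of the least-recently entered and least-recently considered rules.
It would be interesting to know whether delay $(2+o(1))d$ can be achieved.

The construction does not settle the question of \cite{AADMM} on Zadeh's rule. Our
paths use every direction often, but nothing prevents them from using a few
directions much more often than the rest. Theorem~\ref{thm:main} does show that an
obstruction for Zadeh's rule, if there is one, cannot be that some improving variable
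must wait for more than $O(d)$ pivots, or that some variable can enter only $o(2^d/d)$
times.

Finally, our results concern abstract cubes. We do not know whether polynomial delay is
possible for a Hamiltonian path on an AUSO that satisfies the Holt-Klee condition, or
on one that comes from a linear program.

\end{document}
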